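# Hodges–Lehmann Bounds for Affine Equivariant Ranks in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods based on the affine equivariant Oja ranks and their rank covariance matrix (RCM) are highly efficient at normal and $t$ distributions, but no counterpart of the univariate Hodges–Lehmann bound 0.864 seems to be known for them. In this paper the two-sample Oja rank test is compared with Hotelling's test at all $k$-variate densities, $k\ge2$, with finite second moments and finite Fisher information. No symmetry is assumed. The Pitman efficiency then depends on the direction of the shift and is described by $k$ principal efficiencies. Their geometric mean exceeds $1/5$ in every dimension, and the infimum of the $j$th smallest one is of exact order $j/k$. For elliptical distributions and $k\ge3$ the infimum of the efficiency is found exactly. It equals $[(k-1)(k^2-2)/\{k(k^2-3)\}]^2$, which is $49/81$ for $k=3$ and tends to one.

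**Key words and phrases:** Alexandrov–Fenchel inequality, multivariate rank, Pitman efficiency, rank covariance matrix, zonoid.

## 1. Introduction

A main argument for rank methods is that their loss of efficiency is limited whatever the distribution. Hodges and Lehmann (1956) proved that the efficiency of the Wilcoxon test relative to the $t$-test is never below 0.864. Such a guarantee can be lost in several dimensions. For estimates based on componentwise ranks and $k\ge3$, the efficiency measured by generalized variance can be arbitrarily small, even at normal distributions (Bickel (1964)).

Affine equivariant ranks were derived from the criterion of Oja (1983) by Brown and Hettmansperger (1987). Hettmansperger, Möttönen and Oja (1998) developed the corresponding tests, in which a sum of ranks is standardized by the RCM. Möttönen, Hettmansperger, Oja and Tienari (1998) computed efficiencies of such tests at normal and $t$ distributions. Ollila, Croux and Oja (2004) did the same for the RCM as an estimate of scatter. All these efficiencies are high, but they leave open how much can be lost at other distributions.

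Lower bounds are available for other multivariate ranks over special families. Hallin and Paindaveine (2002) obtained them for ranks of Mahalanobis distances at elliptical models. Deb, Bhattacharya and Sen (2021) obtained them for optimal transport ranks at elliptical and independent component models. For the Oja ranks we know of no lower bound, even in the elliptical case. The difficulty is that these ranks are not distribution-free, so their covariance matrix varies with the distribution, as does their response to a shift.

This paper gives lower bounds for the two-sample Oja rank test at all densities with finite second moments and finite Fisher information. The geometric mean efficiency has a lower bound free of the dimension. The efficiency in the worst direction does not, and we determine its order. In the elliptical case with $k\ge3$ we find the best constant.

The first bound uses the lift zonoid of Koshevoy and Mosler (1998), whose connection with the Oja criterion is described by Koshevoy, Möttönen and Oja (2004), and the determinant formula of Vitale (1991). He and Cheng (2026) and Gong (2026) recently used that formula in upper bounds for the probability that a random matrix is nearly singular. The new ingredients here are lower bounds for weighted densities of a random determinant at zero.

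Section 2 defines the efficiencies. Section 3 treats their geometric mean, Section 4 the least favorable directions, and Section 5 the elliptical case. Open questions are listed in Section 6. The proofs are in the Appendix.

## 2. Affine Equivariant Ranks and Their Efficiencies

Let $k\ge2$ and $m=k+1$. Let $\mathcal F_k$ be the class of distributions $F$ on $\mathbb R^k$ with a finite covariance matrix $\Sigma$ and a density $f$ such that $\sqrt f$ has a square integrable weak gradient. For independent $X,X_0,\ldots,X_k$ from $F$, write
$$S=\det\begin{pmatrix}1&\cdots&1\\X_0&\cdots&X_k\end{pmatrix},\qquad d_i=\nabla_{X_i}S,\qquad \kappa=\frac{E|S|}{m}.$$
The vector $d_i$ does not depend on $X_i$ and is normal to the hyperplane through the other $k$ points. The *population rank function* is the bounded function
$$R(x)=E[\operatorname{sign}(S)\,d_0\mid X_0=x].$$
The *population RCM* and the *slope matrix* are
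$$D=E[R(X)R(X)^T],\qquad A=-\int R(x)\nabla f(x)^T\,dx .$$
Under a nonsingular transformation $x\mapsto Mx+b$, the ranks are multiplied by $|\det M|M^{-T}$ and $A$ becomes $|\det M|M^{-T}AM^{-1}$.

Consider two samples of sizes $n_1$ and $n_2$, with $n=n_1+n_2$. Compute the ranks and the RCM $\hat D$ from the pooled data, and let $t$ be the sum of the ranks of the first sample. The Oja rank statistic is $n\,t^T\hat D^{-1}t/(n_1n_2)$.

Suppose that $n_1/n\to\lambda\in(0,1)$ and that the populations differ by a shift $\theta/\sqrt n$. The statistic is then asymptotically noncentral $\chi^2_k$ with noncentrality $\lambda(1-\lambda)\theta^TA^TD^{-1}A\theta$ (Hettmansperger, Möttönen and Oja (1998)). Its Pitman efficiency relative to Hotelling's test is therefore
$$\operatorname{ARE}(\theta;F)=\frac{\theta^TA^TD^{-1}A\theta}{\theta^T\Sigma^{-1}\theta}.$$
We call the eigenvalues $e_1(F)\le\cdots\le e_k(F)$ of $\Sigma A^TD^{-1}A$ the *principal efficiencies*. They are affine invariant, and $e_1(F)=\min_\theta \operatorname{ARE}(\theta;F)$.

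Call $f$ *smooth* if it belongs to the Schwartz class. For smooth $f$ we write
$$E[\Theta\,\delta(S)]=\int_{\{S=0\}}\Theta\,\frac{\prod_i f(x_i)}{\|\nabla S\|},$$
where the integral is with respect to surface measure on the regular part of $\{S=0\}\subset\mathbb R^{km}$. Matrix inequalities are in the positive semidefinite order.

**Lemma 1.** *For $F\in\mathcal F_k$ we have $E[R(X)]=0$, $E[R(X)X^T]=\kappa I_k$ and*
$$\kappa^2\Sigma^{-1}\le D\le \frac{k!}{k+1}\det(\Sigma)\,\Sigma^{-1}.\tag{1}$$
*If $f$ is smooth, then $A$ is symmetric and positive definite, and*
$$A=2E[d_0d_0^T\,\delta(S)].\tag{2}$$

Formula (2) extends the univariate identity $A=2\int f^2$.

## 3. A Bound Free of the Dimension

The usual summary of the principal efficiencies is their geometric mean
$$\bar e(F)=(e_1\cdots e_k)^{1/k}=\left\{\frac{\det(\Sigma)\det(A)^2}{\det(D)}\right\}^{1/k}.$$
It compares the generalized variance of $\Sigma$ with that of the sandwich matrix $A^{-1}DA^{-1}$.

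**Theorem 1.** *For every $k\ge2$ and every $F\in\mathcal F_k$,*
$$\bar e(F)\ \ge\ \ell_k=\frac\pi4\left\{\frac{(k+1)\,\Gamma^2(\frac{k+1}2)}{k^2\,k!}\right\}^{1/(k-1)}.$$
*Moreover $\ell_k\ge\ell_3>0.213$ for all $k$, and $\ell_k\to\pi/8$.*

If $u$ is uniform on the unit sphere, the mean of $\operatorname{ARE}(\Sigma^{1/2}u;F)$ is the arithmetic mean of the $e_j$. This average Pitman efficiency therefore also exceeds $1/5$.

The proof compares $A$ and $D$ through the faces of a random simplex. Let $W_j$ be the expected $j$-dimensional volume of the parallelepiped spanned by $X_1-X_0,\ldots,X_j-X_0$, with $W_0=1$. Let $\gamma_j=2^{j/2}\Gamma(\frac{j+1}2)/\sqrt\pi$, the expected absolute determinant of a standard normal $j\times j$ matrix.

**Lemma 2.** *If $f$ is smooth, then*
$$\operatorname{tr}(D^{1/2})\le W_{k-1},\qquad \operatorname{tr}(A)\ge\frac\pi4W_{k-2},\qquad W_{k-2}^{\,k-1}\ge\gamma_k(\gamma_1W_{k-1})^{k-2}.$$

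## 4. The Least Favorable Directions

Theorem 1 allows some principal efficiencies to be small. The next result shows how small they can be, and how many.

**Theorem 2.** *For every $k\ge2$ and every $F\in\mathcal F_k$,*
$$\sum_{j=1}^k\frac1{e_j(F)}\le50\pi(k+1).\tag{3}$$
*There is an absolute constant $C$ such that, for all $1\le j\le k$,*
$$\frac{j}{50\pi(k+1)}\le\inf_{F\in\mathcal F_k}e_j(F)\le C\,\frac jk.\tag{4}$$

**Corollary 1.** *The infimum of $\operatorname{ARE}(\theta;F)$ over $\theta\neq0$ and $F\in\mathcal F_k$ is of exact order $1/k$. For every $F\in\mathcal F_k$ and $\varepsilon>0$, the efficiency is at least $\varepsilon$ on a subspace of codimension at most $50\pi\varepsilon(k+1)$.*

The upper bound in (4) comes from mixtures of normal distributions, in which $j$ coordinates are multiplied by a random scale and the others are divided by it. Inequality (3) rests on the following bounds for the ranks in terms of the slope.

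**Lemma 3.** *If $f$ is smooth, then for all $v\in\mathbb R^k$,*
$$\sup_x\{v^TR(x)\}^2\le10\,m\kappa\,v^TAv,\qquad \{E|v^TR(X)|\}^2\le10\,\kappa\,v^TAv .$$

## 5. The Exact Bound in the Elliptical Case

At an elliptical distribution all principal efficiencies have a common value $e(F)$.

**Theorem 3.** *For $k\ge3$, the infimum of $e(F)$ over the elliptical distributions in $\mathcal F_k$ is*
$$h_k=\left\{\frac{(k-1)(k^2-2)}{k(k^2-3)}\right\}^2.$$
*It is approached by spherical distributions concentrating on the surface of a sphere.*

Table 1. The bounds of Theorems 1 and 3, truncated to three decimals.

| $k$ | 2 | 3 | 4 | 5 | 8 | 20 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\ell_k$ (all of $\mathcal F_k$) | 0.231 | 0.213 | 0.223 | 0.234 | 0.262 | 0.314 | 0.392 |
| $h_k$ (elliptical) | – | 0.604 | 0.652 | 0.699 | 0.790 | 0.907 | 1 |

Thus the constant 0.864 does not extend to the Oja ranks. In high dimensions, however, the largest loss at elliptical models vanishes. By contrast, the elliptical bound for the Wilcoxon-type test of Hallin and Paindaveine (2002) tends to 0.648.

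## 6. Final Comments

The efficiencies considered here are limits as $n\to\infty$ with $k$ fixed. They say nothing about samples whose size is comparable to the dimension.

Theorem 3 is sharp, and Theorem 2 is sharp up to absolute constants, which we have not optimized. We do not claim that the constant in Theorem 1 is sharp. The infimum of $\bar e(F)$ over all $k$ and all $F\in\mathcal F_k$ lies between 0.213 and $49/81$. It remains open whether $\inf_{\mathcal F_k}\bar e$ tends to one, as it does over elliptical distributions. The exact elliptical bound for $k=2$ is also open.

## Appendix

### A.1. Preliminaries

*Reduction to smooth densities.* If $F\in\mathcal F_k$, then $\nabla f$ is integrable. Truncation and mollification give compactly supported smooth densities $f_\nu$ with
$$\int(1+\|x\|^2)|f_\nu-f|+\int\|\nabla f_\nu-\nabla f\|\to0 .$$
They can be taken spherical if $f$ is. Since $\|d_0\|$ is bounded by a multiple of $\prod_{i\ge1}(1+\|x_i\|)$, the rank functions converge uniformly. Hence $\Sigma$, $D$ and $A$ converge, and by (1) so do the $e_j$. It is therefore enough to prove the lower bounds on efficiencies for smooth $f$.

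*The measure $\delta(S)$.* This measure is symmetric in $X_0,\ldots,X_k$ and obeys the usual rules for changes of variables, including $\delta(aS)=|a|^{-1}\delta(S)$ where $a\neq0$. For fixed $x_1,\ldots,x_k$, the measure $\delta(S)dx_0$ is $\|d_0\|^{-1}$ times Lebesgue measure on their hyperplane. In particular, the zero set of a nonzero polynomial in any $k$ of the points is a null set.

We use three facts from geometry.

(G1) For an integrable random vector $Y$ in $\mathbb R^m$, let $K(Y)$ be the compact convex set with support function $\frac12E|u^TY|$. For independent $Y_1,\ldots,Y_m$,
$$E|\det(Y_1,\ldots,Y_m)|=m!\,V(K(Y_1),\ldots,K(Y_m)),$$
where $V$ is the mixed volume. Vitale (1991) gives the identically distributed case, and the general case follows by polarization.

(G2) For compact convex sets $K,L\subset\mathbb R^m$, the mixed volume of $i$ copies of $K$ and $m-i$ copies of $L$ is log-concave in $i$ (Alexandrov–Fenchel). If $K$ and $L$ have equal volume, then $(K+L)/2$ has at least that volume (Brunn–Minkowski). See Schneider (2014, Chap. 7).

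(G3) The Blaschke–Petkantschin formula states that
$$dx_1\cdots dx_k=C_k\|d_0\|\,d_Hx_1\cdots d_Hx_k\,dH .$$
Here $dH$ is the motion invariant measure on hyperplanes and $d_Hx$ is Lebesgue measure on $H$ (Schneider and Weil (2008, Sec. 7.2)).

Write $X_i=(z_i,y_i)$ with $y_i$ the last coordinate. Let $c_i$ and $R_k$ be the last coordinates of $d_i$ and $R$. The vector $c=(c_0,\ldots,c_k)$ depends only on the $z_i$, and
$$S=\sum_ic_iy_i,\qquad\sum_ic_i\,(1,z_i)=0.\tag{5}$$
Permuting the observations permutes the $c_i$, up to a common sign that also multiplies $S$.

**Proof of Lemma 1.** By symmetry, for $\phi\in L^2(F)$,
$$m\,E[\phi(X)R_k(X)]=E\Big[\operatorname{sign}(S)\sum_ic_i\phi(X_i)\Big].\tag{6}$$
The sum is the determinant of the vectors $(1,z_i,\phi(X_i))$. Taking $\phi$ to be a constant or a coordinate gives the last rows of the first two identities. The other rows are obtained in the same way. The lower bound in (1) follows from the Cauchy–Schwarz inequality.

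For the upper bound, assume $E(X)=0$ and $\Sigma=I_k$. The determinant of $m$ independent copies of $Y$ has second moment $m!\det E(YY^T)$. By Hadamard's inequality, the sum in (6) has second moment at most $m!\,E\phi^2$. Taking $\phi=R_k$ gives $D_{kk}\le m!/m^2$, and equivariance gives (1).

Finally, fix $X_1,\ldots,X_k$ with hyperplane $H$. The divergence theorem gives
$$-\int\operatorname{sign}(S)\nabla f(x_0)\,dx_0=2\|d_0\|^{-1}d_0\int_Hf,$$
which proves (2). Almost surely $\int_Hf>0$ and $v^Td_0\ne0$ for a given $v\neq0$, so $A$ is positive definite. ∎

### A.2. Proofs for Section 3

For plane vectors write $a\wedge b=\det(a,b)$.

**Lemma 4.** *If $U_0,U_1,U_2$ are i.i.d. in $\mathbb R^2$ with finite second moments, then*
$$E[\,|U_0\wedge U_2|\,|U_1\wedge U_2|\,]\le\frac8{\pi^2}E[(U_1\wedge U_2)^2].$$

**Proof of Lemma 4.** If $E(U_0U_0^T)$ is singular, both sides vanish. Otherwise we may assume that it equals $I_2$, and the right side is then $16/\pi^2$.

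Let $T$ be the self-adjoint operator with kernel $|a\wedge b|$ on $L^2$ of the law of $U_0$. The left side equals $\|T1\|^2$. As the kernel is nonnegative, $\|T\|$ is the supremum of $\langle\phi,T\phi\rangle$ over $\phi\ge0$ of norm one. The classical expansion
$$|\sin\vartheta|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos2j\vartheta}{4j^2-1}$$
has negative nonconstant coefficients. Therefore
$$\langle\phi,T\phi\rangle\le\frac2\pi\{E[\phi(U_0)\|U_0\|]\}^2\le\frac4\pi .\qquad∎$$

**Proof of Lemma 2.** *First inequality.* The vector $D^{-1/2}R(X_0)$ has second moment matrix $I_k$ and is independent of $d_0$. Hence
$$\operatorname{tr}(D^{1/2})=E[\operatorname{sign}(S)\,d_0^TD^{-1/2}R(X_0)]\le E\|d_0\|=W_{k-1}.$$

*Second inequality.* By (G3),
$$\delta(S)\,dx_0\cdots dx_k=C_k\,d_Hx_0\cdots d_Hx_k\,dH .$$
So, under the measure $E[\,\cdot\,\delta(S)]$ and given $H$, the $m$ points are i.i.d. on $H$. Use orthonormal coordinates on $H$ and prefix a coordinate 1, which gives vectors in $\mathbb R^k$. Then $\|d_i\|$ is the absolute determinant of all these vectors except the $i$th.

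Condition on the vectors with indices $3,\ldots,k$, and project the other three onto the plane orthogonal to them. Up to a common factor, $\|d_0\|$ and $\|d_1\|$ become $|U_1\wedge U_2|$ and $|U_0\wedge U_2|$. By (2) and Lemma 4,
$$\operatorname{tr}(A)=2E[\|d_0\|^2\delta(S)]\ge\frac{\pi^2}4E[\|d_0\|\|d_1\|\delta(S)].\tag{7}$$

To evaluate the right side, return to $\mathbb R^k$ and condition on $X_2,\ldots,X_k$. Let $b$ be the volume spanned by $X_3-X_2,\ldots,X_k-X_2$, with $b=1$ if $k=2$. For $i=0,1$, let $(r_i,\vartheta_i)$ be polar coordinates of the projection of $X_i-X_2$ onto the plane orthogonal to these vectors. Then
$$|S|=br_0r_1|\sin(\vartheta_0-\vartheta_1)|,\qquad\|d_0\|=br_1,\qquad\|d_1\|=br_0 .$$
Thus $\|d_0\|\|d_1\|\delta(S)=b\,\delta(\sin(\vartheta_0-\vartheta_1))$. If $p$ is the conditional density of $\vartheta_0$ modulo $\pi$, this has conditional expectation $b\int_0^\pi p^2\ge b/\pi$. Since $E(b)=W_{k-2}$, the claim follows from (7).

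*Third inequality.* Let $G$ be standard normal in $\mathbb R^k$. Take $j+1$ copies of $(1,X)$ and $k-j$ copies of $(0,G)$, all independent. Their expected absolute determinant is $W_j\gamma_{k-j}$. By (G1) and (G2), this positive sequence is log-concave in $j$. Compare the indices $0$, $k-2$ and $k-1$, and use $\gamma_2=1$. ∎

**Proof of Theorem 1.** After an affine transformation, $A=aI_k$ and $\det\Sigma=1$. Put $\sigma=k(\det D)^{1/(2k)}$, so that $\bar e=(ka/\sigma)^2$. Since $\sigma\le\operatorname{tr}(D^{1/2})$, Lemma 2 gives
$$ka\ge\frac\pi4\,\gamma_k^{1/(k-1)}(\gamma_1\sigma)^{(k-2)/(k-1)}.$$
As $\gamma_1^2=2/\pi$, it follows that
$$\bar e\ge\frac\pi8\Big(\frac{\gamma_k^2}{\gamma_1^2\sigma^2}\Big)^{1/(k-1)}.$$
Now $\gamma_k^2/\gamma_1^2=2^{k-1}\Gamma^2(\frac{k+1}2)$, and $\sigma^2\le k^2k!/(k+1)$ by (1). Hence $\bar e\ge\ell_k$.

Write $\ell_k=(\pi/4)t_k^{1/(k-1)}$. Then $t_3=2/27$, $t_2=3\pi/32>t_3^{1/2}$ and
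$$\frac{t_{k+2}}{t_k}=\frac{k^2(k+3)}{4(k+2)^3}.$$
This ratio exceeds $2/27$ for $k\ge2$ and tends to $1/4$, which gives the remaining claims. ∎

### A.3. Proofs for Section 4

**Proof of Lemma 3.** By rotation and homogeneity we may take $v$ to be the last coordinate vector. Put $N=E\|c\|$ and $w=c/\|c\|$.

*Step 1: reduction to a bound for $N$.* Clearly
$$|R_k(x)|\le E|c_0|=m^{-1}E\sum_i|c_i|\le N/\sqrt m .$$
Next let $\phi=\operatorname{sign}(R_k)$, and let $\epsilon,\epsilon_0,\ldots,\epsilon_k$ be independent symmetric signs. The set $K((1,z,\epsilon\phi))$ is the Minkowski average of $K((1,z,\phi))$ and a reflection of it. By (6), (G1) and (G2),
$$m\,E|R_k(X)|\le E\Big|\sum_i c_i\phi(X_i)\Big|\le E\Big|\sum_i\epsilon_ic_i\phi(X_i)\Big|\le N .$$
It remains to prove that
$$N^2\le10\,m^2\kappa A_{kk}.\tag{8}$$

*Step 2: coordinates for two observations.* Condition on $X_2,\ldots,X_k$, write $E'$ for the conditional expectation, and put $\tilde z=(1,z)$. There is a linear functional $\zeta$, vanishing on $\tilde z_2,\ldots,\tilde z_k$, such that $c_0=\zeta(\tilde z_1)$ and $c_1=-\zeta(\tilde z_0)$. Fix $z_*\in\mathbb R^k$ with $\zeta(z_*)=1$. For almost every $(z,y)$, define $\lambda=(\lambda_2,\ldots,\lambda_k)$ and $\tau$ by
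$$\frac{\tilde z}{\zeta(\tilde z)}=z_*+\sum_{l\ge2}\lambda_l\tilde z_l,\qquad \tau=\frac y{\zeta(\tilde z)}-\sum_{l\ge2}\lambda_ly_l .$$
Denote the values at $X_i$, $i=0,1$, by $\zeta_i$, $\lambda^{(i)}$ and $\tau_i$. By (5), $c_l=\zeta_0\zeta_1(\lambda_l^{(1)}-\lambda_l^{(0)})$ for $l\ge2$. Therefore
$$S=\zeta_0\zeta_1(\tau_0-\tau_1),\qquad\|c\|=|\zeta_0\zeta_1|\rho,\qquad |w_i|=\frac1{|\zeta_i|\rho}\quad(i=0,1),\tag{9}$$
where $\rho^2=\zeta_0^{-2}+\zeta_1^{-2}+\|\lambda^{(0)}-\lambda^{(1)}\|^2$. Also $w_0w_1<0$ exactly when $\zeta_0\zeta_1>0$.

*Step 3: positivity.* Let $r>0$, let $\psi(\zeta)$ be a real function bounded by a multiple of $1+|\zeta|^{-1}$, and put
$$Q=\psi(\zeta_0)\psi(\zeta_1)e^{-r^2\rho^2/2}.$$
We claim that, for every centered normal density $\varphi$,
$$E'[Q]\ge0,\qquad E'[Q\,\delta(\tau_0-\tau_1)]\ge E'[Q\,\varphi(\tau_0-\tau_1)].\tag{10}$$
Indeed, $Q$ is the average over a standard normal vector $G$ of $\Psi(z_0)\overline{\Psi(z_1)}$, where
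$$\Psi=\psi(\zeta)\exp\{-r^2/(2\zeta^2)+\mathrm i\,rG^T\lambda\}$$
is bounded. This proves the first inequality.

Let $P(\tau)$ be the integral over $z$ of $\Psi(z)$ times the joint density of $(z,\tau)$. This function is bounded and integrable because $f$ is smooth. The two sides of the second inequality are the averages over $G$ of $\int|P|^2$ and $\int\overline P\,(P*\varphi)$. Since $\|P*\varphi\|_2\le\|P\|_2$, (10) follows.

*Step 4: the signs of the cofactors are balanced.* Take $\psi(\zeta)=\operatorname{sign}(\zeta)(r/|\zeta|-\sqrt{\pi/8})$. By (9),
$$\int_0^\infty Q\,dr=-\sqrt{\frac\pi2}\,\|c\|\,w_0w_1\Big\{\frac\pi8-\frac{|w_0|+|w_1|}2+|w_0w_1|\Big\}.$$
Moreover $\int_0^\infty|Q|\,dr$ is bounded by a multiple of $\|c\|$. By (10) and Fubini's theorem, the right side has nonnegative expectation.

The same holds for every ordered pair of indices. Summing over these pairs and using $\sum w_i=0$ gives
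$$E\Big[\|c\|\Big\{\frac\pi8-\sum_i|w_i|^3+\sum_iw_i^4-\Big(\sum_iw_i|w_i|\Big)^2\Big\}\Big]\ge0 .$$
Define
$$\beta=1-\Big(\sum_iw_i|w_i|\Big)^2=2\sum_{i\ne j}w_i^2w_j^2\,1\{w_iw_j<0\}\in[0,1].$$
Since $\sum w_i^4\le\sum|w_i|^3$, we obtain
$$E[\beta\|c\|]\ge(1-\pi/8)N\ge0.6\,N.\tag{11}$$

*Step 5: the density at zero.* Fix $t>0$. In the second inequality of (10), take $\psi(\zeta)=|\zeta|^{-1}1\{\pm\zeta>0\}$ and let $\varphi$ have standard deviation $t/r$. Add the inequalities for the two signs, multiply by $r$, and integrate over $r>0$.

Both resulting integrands vanish unless $w_0w_1<0$. On that event, by (9), the left one is
$$\frac{\delta(\tau_0-\tau_1)}{|\zeta_0\zeta_1|\rho^2}=w_0^2w_1^2\|c\|^2\delta(S),$$
and the right one is
$$\frac{\{\rho^2+(\tau_0-\tau_1)^2/t^2\}^{-3/2}}{2t|\zeta_0\zeta_1|}=w_0^2w_1^2\,\frac{\|c\|}{2t}\Big(1+\frac{S^2}{t^2\|c\|^2}\Big)^{-3/2}.$$
The function $(1+x^2)^{-3/2}$ has slope at most $0.86$ in absolute value, so it is at least $1-0.9|x|$. Summing over pairs and using (2) and (11), we find
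$$\frac m2A_{kk}=E[\|c\|^2\delta(S)]\ge E[\beta\|c\|^2\delta(S)]\ge\frac1{2t}\Big(0.6N-\frac{0.9\,m\kappa}t\Big).$$
The choice $t=3m\kappa/N$ gives (8). ∎

**Proof of Theorem 2.** *Lower bounds.* Transform so that $A=aI_k$. Lemma 3 gives $\|R(x)\|^2\le10m\kappa a$. We average over a standard normal vector $G$, as in the proof of the little Grothendieck theorem. By the second bound in Lemma 3,
$$E\|DR(X)\|=\sqrt{\pi/2}\;E|(DG)^TR(X)|\le\{5\pi\kappa a\operatorname{tr}(D^2)\}^{1/2}.$$
Therefore
$$\operatorname{tr}(D^2)=E[R(X)^TDR(X)]\le\{50\pi m\kappa^2a^2\operatorname{tr}(D^2)\}^{1/2}.$$
Together with (1), this yields
$$\sum_j e_j^{-1}=\frac{\operatorname{tr}(\Sigma^{-1}D)}{a^2}\le\frac{\operatorname{tr}(D^2)}{\kappa^2a^2}\le50\pi m .$$
The sum is at least $j/e_j$, so the lower bound in (4) follows.

*Construction for the upper bound.* At the standard normal distribution $A=E[R(X)X^T]=\kappa I_k$, so $e_j\le1$ by (1). This settles the case $2j+3>m$, in which $j/k\ge1/4$.

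Suppose now that $2j+3\le m$, and put $L=(m/j)^{1/2}$. Let $\tilde P$ be the law of
$$s=1+\frac L{1+L^2U},$$
where $U$ is uniform on $(0,1)$. Then $1\le s\le2L$, $\tilde Es^2\le4$ and $\tilde Es^3\le6L$.

Draw $s$ from the law proportional to $s\,\tilde P(ds)$, and set $X=(G'/s,\,sG'')$. Here $G'\in\mathbb R^{k-j}$ and $G''\in\mathbb R^j$ are independent standard normal vectors. The distribution of $X$ is smooth and belongs to $\mathcal F_k$, and $\Sigma_{kk}=\tilde Es^3/\tilde Es\le6L$. By symmetry $A$, $D$ and $\Sigma$ are block diagonal and scalar on each block. Hence (1) gives
$$e_j\le A_{kk}^2\Sigma_{kk}/D_{kk}\le(6L\,A_{kk}/\kappa)^2 .$$
It suffices to show that $A_{kk}/\kappa\le C'L^{-2}$ for an absolute constant $C'$.

*A formula for $A_{kk}/\kappa$.* Given the scales $s_i$ and the $z_i$, the variable $S$ is centered normal with variance $\sum s_i^2c_i^2$. Thus
$$\frac{A_{kk}}\kappa=\frac{E[\|c\|^2(\sum s_i^2c_i^2)^{-1/2}]}{E[(\sum s_i^2c_i^2)^{1/2}]}.$$
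Consider the $m\times k$ matrix with rows $s_i(1,z_i)$. Its columns are $\mathbf s=(s_0,\ldots,s_k)$, then $k-j$ standard normal vectors, and $j-1$ centered normal vectors $\eta_l$ with covariance $\operatorname{diag}(s_i^4)$. If $\tilde c$ is its cofactor vector, then $c_i=s_i\tilde c_i/\prod_l s_l$. The factor $1/\prod_l s_l$ changes the law of each scale to $\tilde P$.

Condition on $\mathbf s$ and the $\eta_l$, and let $v_0$ be the volume they span. Then $\tilde c/v_0$ is spherically distributed in their orthogonal complement, with a fixed radial law. By homogeneity it may be replaced by a standard normal vector $g$ in that complement. With $T^2=\sum s_i^4g_i^2$, we obtain
$$\frac{A_{kk}}\kappa=\frac{\tilde E[v_0T^{-1}\sum s_i^2g_i^2]}{\tilde E[v_0T]}.$$

Let $s_{(1)}\ge s_{(2)}\ge\cdots$ be the ordered scales. By Cauchy interlacing, the quadratic form $T^2$ has $j+2$ eigenvalues at least $s_{(2j+2)}^4$. Conditionally, therefore,
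$$E(T^{-2})\le\frac{s_{(2j+2)}^{-4}}j,\qquad E\Big(\sum s_i^2g_i^2\Big)^2\le3\|\mathbf s\|^4,\qquad E(T)\{E(T^{-2})\}^{1/2}\ge1 .$$

Next let $J$ be the volume spanned by $\mathbf s,\eta_1,\ldots,\eta_j$, where $\eta_j$ is one more column of the same kind. The distance of $\eta_j$ from the span of the others has the conditional law of $T$, so $E(J\mid\mathbf s)=E(v_0T\mid\mathbf s)$. The Cauchy–Schwarz inequality now gives
$$\frac{A_{kk}}\kappa\le\frac{\sqrt3}j\,\frac{\tilde E[J\,\|\mathbf s\|^2s_{(2j+2)}^{-4}]}{\tilde E[J]}.\tag{12}$$

*Removing the weight $J$.* We can write $J^2=\det\sum_i\xi_i\xi_i^T$ with independent $\xi_i=(s_i,s_i^2G_i'')\in\mathbb R^{j+1}$. Let $J_i\le J$ be obtained by omitting $\xi_i$. The leverages $\omega_i=1-J_i^2/J^2$ sum to $j+1$, and $J\le J_i+\omega_iJ$.

Put $\Xi=s_{(2j+3)}^{-4}$. The $(2j+2)$th largest of the scales other than $s_i$ lies between $s_{(2j+3)}$ and $s_{(2j+2)}$. This scale and $J_i$ are jointly independent of $s_i$. Hence
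$$\tilde E[Js_i^2s_{(2j+2)}^{-4}]\le4\tilde E[J\Xi]+4L^2\tilde E[\omega_iJ\Xi].$$
Summing over $i$ bounds the expectation in the numerator of (12) by $12m\tilde E[J\Xi]$.

The volume $J$ is a convex even function of each $\xi_i$. Its mean at $\xi_i=(a,bG_i'')$ is thus convex and even in each of $a$ and $b$. It follows that $E(J\mid\mathbf s)$ is nondecreasing in every $s_i$, whereas $\Xi$ is nonincreasing. Such functions of independent variables have nonpositive covariance (Harris (1960)), so $\tilde E[J\Xi]\le\tilde E[J]\,\tilde E[\Xi]$.

The $(2j+3)$th smallest of $m$ uniform variables has fourth moment at most $\{(2j+6)/m\}^4\le(8/L^2)^4$. Therefore $\tilde E[\Xi]\le9^4L^{-4}$, and (12) yields $A_{kk}/\kappa\le12\sqrt3\cdot9^4L^{-2}$. ∎

### A.4. Proof for Section 5

**Proof of Theorem 3.** We may assume that $F$ is smooth and spherical.

*Step 1: reduction to one dimension.* Put $r=\|X\|$ and $p=1-t^2/r^2$, and interpret every power of $p$ as zero for $|t|\ge r$. Let $\alpha_k(1-t^2)^{(k-3)/2}$ be the density of one coordinate of a uniform unit vector. Define
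$$f_1(t)=\alpha_kE[r^{-1}p^{(k-3)/2}],\qquad f_2(t)=\alpha_kE[r^{-1}p^{(k-1)/2}],\qquad f_3(t)=\alpha_kE[r\,p^{(k-1)/2}].$$
On a hyperplane $\{u^Tx=t\}$ with $\|u\|=1$, the density $f$ has total mass $f_1(t)$. Its unnormalized second moment about $tu$ is $f_3(t)/(k-1)$ in each direction within the hyperplane.

Weight the hyperplane through $X_1,\ldots,X_k$ by $\|d_0\|$. By (G3) and the second moment formula for determinants, $u$ is then uniform and $t$ has an unnormalized density $g$ proportional to $f_1f_3^{k-1}$. Consequently $R(x)=q(\|x\|)x/\|x\|$ and $A=aI_k$, where
$$q(r)=\frac{2\alpha_k}{k-1}\int g(t)\,p^{(k-1)/2}dt,\qquad a=\frac2k\int gf_1 .$$

The function $q$ is nondecreasing. Since $k\ge3$, $g$ is nonincreasing in $|t|$, and the substitution $t=rs$ shows that $q(r)/r$ is nonincreasing. Chebyshev's covariance inequality gives
$$E(q^2)\le E(rq)E(q/r)\le\{E(r^2)E(q^2)\}^{1/2}E(q/r).$$
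As $e(F)=a^2E(r^2)/E(q^2)$, it follows that
$$\sqrt{e(F)}\ge\frac a{E(q/r)}=\frac{k-1}k\cdot\frac{\int gf_1}{\int gf_2}.\tag{13}$$

Take independent radii $r_0,\ldots,r_k$. In the rest of this proof write
$$x_i=t^2/r_i^2,\qquad p_i=1-x_i,\qquad y_i=x_i/p_i,$$
and let $\bar x_{ij}=(x_i+x_j)/2$ and $\bar p_{ij}=1-\bar x_{ij}$. Let $\langle\cdot\rangle$ denote the normalized average, over the radii and $|t|<\min r_i$, with weight
$$t^{-4}y_0y_1\prod_{i=0}^kr_ip_i^{(k-1)/2}.\tag{14}$$
Then $\int gf_2/\int gf_1=1-\langle\bar x_{01}\rangle$. By (13), the bound $e(F)\ge h_k$ follows once we show that
$$(k^2-2)\langle\bar x_{01}\rangle\ge1.\tag{15}$$

*Step 2: proof of (15) for $k\ge4$.* Put
$$\varepsilon_{ij}=\Big(\frac{p_i-p_j}{p_i+p_j}\Big)^2,\qquad\chi_{ij}=\frac{2p_ip_j}{p_i+p_j}=\bar p_{ij}(1-\varepsilon_{ij}),\qquad\mu_{ij}=(2k-3)\bar p_{ij}+2 .$$
For fixed radii, (14) is proportional to $\Pi(t)=(p_0p_1)^{(k-3)/2}\prod_{l\ge2}p_l^{(k-1)/2}$. Direct calculation gives
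$$\frac{t\,\Pi'}\Pi=-(k-3)(y_0+y_1)-(k-1)\sum_{l\ge2}y_l,$$
$$t\chi_{01}'=-2(1+\varepsilon_{01}-\chi_{01}),\qquad \chi_{01}(y_0+y_1)=2(1-\chi_{01}).$$
Since $\int(t\,\Pi\chi_{01})'dt=0$, we obtain
$$1=\big\langle(2k-3)\bar x_{01}+\mu_{01}\varepsilon_{01}+(k-1)^2\chi_{01}y_2\big\rangle .$$
Thus (15) is equivalent to
$$\big\langle(k-1)^2(\bar x_{01}-\chi_{01}y_2)-\mu_{01}\varepsilon_{01}\big\rangle\ge0 .$$

The weight (14) is $1/y_2$ times a function symmetric in the indices $0,1,2$, so we may symmetrize. Let $\sum$ run over the three pairs $\{i,j\}\subset\{0,1,2\}$, with $l$ the remaining index. Then
$$\sum\Big(\frac{\bar x_{ij}}{y_l}-\chi_{ij}\Big)=\sum\Big\{\frac{(x_i-x_j)^2}{2x_ix_j}+\bar p_{ij}\varepsilon_{ij}\Big\}=\sum\frac{\bar p_{ij}\varepsilon_{ij}(1+p_ip_j)}{x_ix_j}.$$
After multiplication by $x_0x_1x_2$, it suffices to prove
$$\sum\varepsilon_{ij}\{(k-1)^2\bar p_{ij}x_l-\mu_{ij}x_ix_jp_l\}\ge0.\tag{16}$$

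Assume $x_0\le x_1\le x_2$, and note that $(k-1)^2\ge2k+1$. The term of the pair $\{0,1\}$ is nonnegative, because $\bar p_{01}\ge p_2$, $x_2\ge x_0x_1$ and $\mu_{01}\le2k-1$. For $i=0,1$ we have $(k-1)^2\bar p_{i2}\ge(k+\frac12)p_i$ and
$$\mu_{i2}x_2\le\{(k-\tfrac32)(1+p_2)+2\}(1-p_2)\le k+\tfrac12 .$$
The other two terms therefore sum to at least $(k+\frac12)(x_1-x_0)(\varepsilon_{02}-\varepsilon_{12})\ge0$. This proves (16).

*Step 3: proof of (15) for $k=3$.* Symmetrize over the four radii, and rescale so that the smallest is $r_0=1$. Put $b_i=r_i^{-2}\le1$. It suffices to show that
$$I=\sum_{i<j}b_ib_j\int_0^1\Big\{\frac72(b_i+b_j)t^2-1\Big\}\prod_{l\ne i,j}(1-b_lt^2)\,dt\ \ge0 .$$
Let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric functions of $b_1,b_2,b_3$. Integration gives
$$30I=5\sigma_1-7\sigma_2+3(\sigma_1-1)\sigma_3+\sum\big(\tfrac{35}2-7b_l\big)(b_i-b_j)^2,$$
where the sum runs over the pairs in $\{1,2,3\}$, with $l$ the remaining index.

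Put $b=\sigma_1/3$ and $v=\sum(b_i-b_j)^2$. Then $\sigma_2\le3b^2$ and
$$0\le b^3-\sigma_3\le\tfrac13(b_1^3+b_2^3+b_3^3)-\sigma_3=bv/2\le v/2 .$$
Hence $30I\ge3b(1-b)^2(5+3b)-3v+\frac{21}2v\ge0$.

*Step 4: sharpness.* Take smooth spherical densities with radii in $[1,1+\epsilon]$, and let $\epsilon\to0$. By bounded convergence, the quantities in (13) tend to their values at $r\equiv1$, where (13) is an equality. The weight (14) is then $(1-t^2)^{(k^2-5)/2}$, so $\langle\bar x_{01}\rangle=\langle t^2\rangle=1/(k^2-2)$. Thus $e(F)\to h_k$. ∎
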